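\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Md}{\mathbb{M}_d}
\newcommand{\Mdd}{\mathfrak{M}_d}
\newcommand{\Ad}{\mathbb{A}_d}
\newcommand{\Pd}{\mathbb{P}_d^{+}}
\newcommand{\balance}{\mathcal{M}}
\newcommand{\orbit}{\mathcal{O}}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfw}{\mathbf{w}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\van}{van}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A short proof of the entropy formula]{A short proof of the entropy formula for the Deep Linear Network}
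\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Menon and Yu computed the volume of the set of balanced factorizations of an invertible matrix, and showed that multiplication is a Riemannian submersion on the balanced manifold. Their proofs diagonalize a family of Jacobi matrices. We obtain both theorems directly from the gradients of the entries of the product. The volume is a product of lengths of these gradients, by the cosine rule for projecting a hyperplane, and the same gradients span the horizontal space of the submersion. The only determinant evaluated is triangular, and the singular values need not be distinct. The argument also gives the entropy of networks whose imbalances are multiples of the identity.
\end{abstract}

\keywords{Deep linear network, Boltzmann entropy, Riemannian submersion}

\maketitle

\section{Overview}
A Deep Linear Network (DLN) represents a $d\times d$ matrix $X$ as a product $W_N\cdots W_1$. Training by gradient flow preserves the class of balanced factorizations~\cite{ACH}, and those with a given invertible product form a compact manifold $\orbit_X$. Menon and Yu~\cite{MY} define the Boltzmann entropy of $X$ to be $\log\vol(\orbit_X)$. Their main theorem expresses it through a ratio of Vandermonde determinants. Their second theorem shows that the metric of Bah, Rauhut, Terstiege and Westdickenberg~\cite{Bah} arises by Riemannian submersion.

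The proofs in~\cite{MY} tabulate the inner products of a basis of tangent vectors and diagonalize the resulting tridiagonal blocks with Chebyshev polynomials. Contreras, Nahas and Kotwal~\cite{CNK} have since extended the entropy formula to complex and quaternionic networks, again by way of these blocks. We give proofs in which the blocks are never formed.

The idea is as follows. At a diagonal factorization, the gauge group moves the $(k,l)$ entries of the $N$ layers in $N-1$ directions. These directions span a hyperplane in $\R^N$. Its normal is known in advance: it is the gradient of $X_{kl}$, because the gauge group does not change $X$. A volume in a hyperplane with known normal can be read off from one coordinate projection, and here the projected map is triangular. The outcome is
\begin{equation}
\label{eq:idea}
\vol(\orbit_X)=\vol(O_d)^{N-1}\prod_{k<l}\|\nabla X_{kl}\|,
\end{equation}
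with the gradients taken at the diagonal factorization. Each $\|\nabla X_{kl}\|^2$ is a geometric sum, and this is the entropy formula.

Section~\ref{sec:background} fixes notation and describes earlier work, and Section~\ref{sec:results} states the results. The entropy formula is proved in Sections~\ref{sec:group} and~\ref{sec:entropy}, and the submersion theorem in Section~\ref{sec:submersion}. Section~\ref{sec:scalar} extends the formula to certain unbalanced networks. Section~\ref{sec:discussion} compares the proofs.

\section{Background}
\label{sec:background}

\subsection{Notation}
Fix a width $d\geq1$ and a depth $N\geq 2$; the case $N=1$ is trivial. Let $\Md$ be the space of real $d\times d$ matrices. Its subsets of invertible, antisymmetric, symmetric positive definite and orthogonal matrices are $\Mdd$, $\Ad$, $\Pd$ and $O_d$. We use the inner product $\langle A,B\rangle=\Tr(A^TB)$ on $\Md$ and the product inner product on $\Md^N$. Submanifolds carry the induced metric $\iota$ and its volume. In particular, we set $c_d=\vol(O_d)$.

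For $X\in\Mdd$ we choose a singular value decomposition and write
\[
X=U\Sigma V^T,\qquad \Sigma=\diag(\sigma_1,\ldots,\sigma_d),\qquad \Lambda=\Sigma^{1/N}=\diag(\lambda_1,\ldots,\lambda_d).
\]

The Jacobian $J(L)=\det(L^*L)^{1/2}$ of a linear map $L$ between Euclidean spaces is the factor by which $L$ multiplies volumes. It depends only on the function $x\mapsto\|Lx\|$, and it is multiplicative under orthogonal direct sums.

\subsection{The model and the balanced manifold}
A network is a point $\bfW=(W_N,\ldots,W_1)$ of $\Md^N$, and its end-to-end matrix is $\phi(\bfW)=W_N\cdots W_1$. The \emph{balanced manifold} $\balance$ is the set of $\bfW\in\Mdd^N$ such that
\begin{equation}
\label{eq:balance}
W_{p+1}^TW_{p+1}=W_pW_p^T,\qquad 1\leq p\leq N-1.
\end{equation}
The metric $g^N$ on $\Mdd$ is given by
\begin{equation}
\label{eq:metric}
g^N(Z,Z)=\langle Z,\aaa_{N,X}^{-1}Z\rangle,\qquad
\aaa_{N,X}P=\sum_{p=1}^N (XX^T)^{\frac{N-p}{N}}P\,(X^TX)^{\frac{p-1}{N}}.
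\end{equation}

\subsection{Previous results}
Arora, Cohen and Hazan~\cite{ACH} showed that the gradient flow of a loss $E\circ\phi$ conserves the matrices $W_pW_p^T-W_{p+1}^TW_{p+1}$, and that on $\balance$ the product obeys $\dot X=-\aaa_{N,X}\nabla E(X)$. This equation was recognized in~\cite{Bah} as a gradient flow for $g^N$. The interpretation of $g^N$ by submersion is discussed in~\cite{CMV,Menon} and proved in~\cite{MY}. The two identities used in Section~\ref{sec:submersion} are those of~\cite{ACH}. Our point there is that they already imply the theorem.

The reduction of the entropy to a Jacobian at one point of a group orbit comes from~\cite{MY}. The polar coordinates in Lemma~\ref{le:polar} are those of Kotwal and Menon~\cite[\S2]{KM}; see also~\cite[\S5]{Menon} and~\cite[\S3]{CNK}. Kotwal and Menon also work entry by entry with the maps~\eqref{eq:Dkl} below, in order to find the phase of a special Lagrangian cone~\cite[\S3]{KM}. We prove everything that we use from these papers.

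\section{Statement of results}
\label{sec:results}

\subsection{The entropy formula}
For $X\in\Mdd$ let
\[
\orbit_X=\phi^{-1}(X)\cap\balance,\qquad S(X)=\log\vol(\orbit_X).
\]
By Corollary~\ref{cor:orbit} below, $\orbit_X$ is a compact manifold of dimension $(N-1)d(d-1)/2$. Write $\van(\diag(\alpha_1,\ldots,\alpha_d))=\prod_{k<l}(\alpha_l-\alpha_k)$.

\begin{theorem}[{Menon, Yu~\cite[Theorem 4]{MY}}]
\label{thm:entropy}
For every $X\in\Mdd$,
\begin{equation}
\label{eq:entropy}
S(X)=(N-1)\log c_d+\frac12\sum_{k<l}\log\sum_{p=1}^N\lambda_k^{2(N-p)}\lambda_l^{2(p-1)}.
\end{equation}
In particular, if the singular values of $X$ are distinct,
\begin{equation}
\label{eq:van}
S(X)=(N-1)\log c_d+\frac12\log\frac{\van(\Sigma^2)}{\van(\Sigma^{2/N})}.
\end{equation}
\end{theorem}

\begin{remark}
In~\cite{MY,CNK} the volume is computed for distinct singular values and the formula is then extended by a limit. We compute the volume for all $X$ at once. Our normalization of Haar measure is the one used in the proof in~\cite{MY}, in which the matrices $(e_ke_l^T-e_le_k^T)/\sqrt2$, $k<l$, are orthonormal. The numerical value of $c_d$ is not needed.
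\end{remark}

\subsection{Riemannian submersion}
A smooth surjection is a Riemannian submersion if, at each point, its differential maps the orthogonal complement of its kernel isometrically onto the tangent space of the target. This complement is called the horizontal space.

\begin{theorem}[{Menon, Yu~\cite[Theorem 8]{MY}}]
\label{thm:submersion}
Multiplication $\phi:(\balance,\iota)\to(\Mdd,g^N)$ is a Riemannian submersion.
\end{theorem}

\subsection{Scalar imbalance}
Given symmetric matrices $\bfG=(G_{N-1},\ldots,G_1)$, let $\orbit_{X,\bfG}$ be the set of $\bfW\in\phi^{-1}(X)$ such that
\begin{equation}
\label{eq:imbalance}
W_{p+1}^TW_{p+1}=W_pW_p^T-G_p,\qquad 1\leq p\leq N-1.
\end{equation}
The evaluation of $S(X;\bfG)=\log\vol(\orbit_{X,\bfG})$ for $\bfG\neq\mathbf 0$ is left open in~\cite[Remark 7]{MY}. Our proof covers the case $G_p=\gamma_pI$ with $\gamma_p\in\R$. For $N=2$ this is the $\lambda$-balanced condition studied in~\cite{Domine}. Put
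\[
s_1=0,\qquad s_{p+1}=s_p+\gamma_p,\qquad f(t)=\prod_{p=1}^N(t-s_p).
\]
The polynomial $f$ is an increasing bijection from $(\max_p s_p,\infty)$ to $(0,\infty)$. Let $t_k$ be the point of this interval at which $f(t_k)=\sigma_k^2$.

\begin{theorem}
\label{thm:scalar}
If $X\in\Mdd$ and $G_p=\gamma_pI$ for all $p$, then
\[
S(X;\bfG)=(N-1)\log c_d+\frac12\sum_{k<l}\log\frac{\sigma_k^2-\sigma_l^2}{t_k-t_l},
\]
where the quotient means $f'(t_k)$ when $t_k=t_l$.
\end{theorem}

\subsection{Organization of proofs}
Theorems~\ref{thm:entropy} and~\ref{thm:submersion} both use the parametrization in Section~\ref{sec:group} and are otherwise independent. Neither depends on Theorem~\ref{thm:scalar}.

\section{Group actions and parametrization of $\balance$}
\label{sec:group}

\subsection{Polar coordinates}

\begin{lemma}
\label{le:polar}
The map $(R,Q_N,\ldots,Q_1)\mapsto\bfW$ given by
\begin{equation}
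\label{eq:polar}
W_p=Q_pRQ_{p-1}^T,\qquad Q_0=I,
\end{equation}
is a smooth embedding of $\Pd\times O_d^N$ with image $\balance$, and $\phi(\bfW)=Q_NR^N$.
\end{lemma}

\begin{proof}
Under~\eqref{eq:polar} the product telescopes, and both sides of~\eqref{eq:balance} equal $Q_pR^2Q_p^T$. The formulas
\[
R=(W_1^TW_1)^{1/2},\qquad Q_p=W_pQ_{p-1}R^{-1}
\]
are smooth on $\Mdd^N$ and give a left inverse, so the map is an embedding. It remains to see that they produce orthogonal matrices $Q_p$ for every $\bfW\in\balance$. This is clear for $Q_0$ and $Q_1$. If $Q_{p-1}$ and $Q_p$ are orthogonal, then $W_p=Q_pRQ_{p-1}^T$, and~\eqref{eq:balance} gives
\[
Q_{p+1}^TQ_{p+1}=R^{-1}Q_p^T\,W_pW_p^T\,Q_pR^{-1}=I. \qedhere
\]
\end{proof}

\subsection{The orbit}
The gauge group $O_d^{N-1}$ acts on $\Md^N$ by the linear isometries
\[
(\bfQ\cdot\bfW)_p=Q_pW_pQ_{p-1}^T,\qquad Q_0=Q_N=I.
\]
Let $\bfC=(\Lambda,\ldots,\Lambda)$.

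\begin{corollary}
\label{cor:orbit}
The map $\mathfrak y(\bfQ)=\bfQ\cdot\bfC$ is a diffeomorphism from $O_d^{N-1}$ onto $\orbit_\Sigma$, and $\orbit_X$ is isometric to $\orbit_\Sigma$.
\end{corollary}

\begin{proof}
By uniqueness of the polar decomposition, $Q_NR^N=\Sigma$ holds exactly when $Q_N=I$ and $R=\Lambda$. So the first claim follows from Lemma~\ref{le:polar}. For the second, replace $W_N$ by $UW_N$ and $W_1$ by $W_1V^T$.
\end{proof}

\section{Proof of the entropy formula}
\label{sec:entropy}

\subsection{Overview}
The differential of $\mathfrak y$ at the identity is the map
\[
D:\Ad^{N-1}\to\Md^N,\qquad (D\bfa)_p=a_p\Lambda-\Lambda a_{p-1},\qquad a_0=a_N=0.
\]
Since $\Lambda$ is diagonal, $D$ acts on each matrix entry separately. On the $(k,l)$ entries it is
\begin{equation}
\label{eq:Dkl}
D_{kl}:\R^{N-1}\to\R^N,\qquad (D_{kl}x)_p=\lambda_lx_p-\lambda_kx_{p-1},\qquad x_0=x_N=0.
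\end{equation}
We need two facts about these maps. The first lets us discard the entries below the diagonal, which leaves a problem of codimension one. The second solves that problem.

\subsection{Proof of Theorem~\ref{thm:entropy}}

\begin{lemma}
\label{le:half}
For all $x\in\R^{N-1}$ we have $\|D_{kl}x\|=\|D_{lk}x\|$.
\end{lemma}

\begin{lemma}
\label{le:shadow}
We have $J(D_{kl})=\|n^{kl}\|$, where $n^{kl}_p=\lambda_k^{N-p}\lambda_l^{p-1}$ for $1\leq p\leq N$.
\end{lemma}

Here $n^{kl}_p$ is the derivative of $X_{kl}$ with respect to $(W_p)_{kl}$ at $\bfC$. All other partial derivatives of $X_{kl}$ vanish at $\bfC$, so $n^{kl}$ is the gradient that appears in~\eqref{eq:idea}.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The map $\mathfrak y$ intertwines left translation on $O_d^{N-1}$ with the gauge action. Both are isometries, so the Jacobian of $\mathfrak y$ is constant. By Corollary~\ref{cor:orbit},
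\[
\vol(\orbit_X)=c_d^{N-1}J(D).
\]
For $\bfa\in\Ad^{N-1}$, let $a^{kl}\in\R^{N-1}$ list the $(k,l)$ entries of $a_1,\ldots,a_{N-1}$. Since $a^{lk}=-a^{kl}$, Lemma~\ref{le:half} gives
\[
\|\bfa\|^2=2\sum_{k<l}\|a^{kl}\|^2,\qquad \|D\bfa\|^2=2\sum_{k<l}\|D_{kl}a^{kl}\|^2.
\]
Thus $D$ has the same Jacobian as $\bigoplus_{k<l}D_{kl}$. By Lemma~\ref{le:shadow}, $J(D)=\prod_{k<l}\|n^{kl}\|$, which is~\eqref{eq:entropy}. When $\sigma_k\neq\sigma_l$, the geometric sum $\|n^{kl}\|^2$ equals $(\sigma_k^2-\sigma_l^2)/(\lambda_k^2-\lambda_l^2)$. This gives~\eqref{eq:van}.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{le:half}]
The cross terms cancel and the rest telescopes:
\[
\|D_{kl}x\|^2-\|D_{lk}x\|^2=(\lambda_l^2-\lambda_k^2)\sum_{p=1}^N(x_p^2-x_{p-1}^2)=0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:shadow}]
Write $n=n^{kl}$. Since $\lambda_ln_p=\lambda_kn_{p+1}$, the image of $D_{kl}$ lies in the hyperplane $n^\perp$. Let $\pi:\R^N\to\R^{N-1}$ delete the last coordinate. It multiplies volumes in $n^\perp$ by $n_N/\|n\|$, the cosine of the angle between $n$ and the last axis. On the other hand, $\pi D_{kl}$ is triangular with every diagonal entry equal to $\lambda_l$. Hence
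\[
\frac{n_N}{\|n\|}\,J(D_{kl})=\det(\pi D_{kl})=\lambda_l^{N-1}=n_N. \qedhere
\]
\end{proof}

\section{Riemannian submersion}
\label{sec:submersion}

We identify the horizontal space in the ambient space $\Md^N$, where it is the range of an adjoint, and then check that it is tangent to $\balance$.

\begin{proof}[Proof of Theorem~\ref{thm:submersion}]
By Lemma~\ref{le:polar} and the polar decomposition, $\phi$ maps $\balance$ onto $\Mdd$. Put $A_p=W_N\cdots W_p$ and $B_p=W_p\cdots W_1$, with $A_{N+1}=B_0=I$. The differential $L:\Md^N\to\Md$ of $\phi$ at $\bfW$ and its adjoint are
\[
L\bfw=\sum_{p=1}^NA_{p+1}w_pB_{p-1},\qquad (L^*P)_p=A_{p+1}^TPB_{p-1}^T.
\]

Fix $P\in\Md$ and regard $\bfV=L^*P$ as a vector field on $\Mdd^N$. It satisfies
\[
W_{p+1}^TV_{p+1}=A_{p+1}^TPB_p^T=V_pW_p^T.
\]
Adding this identity to its transpose shows that $W_{p+1}^TW_{p+1}-W_pW_p^T$ is constant along integral curves of $\bfV$. So $\bfV$ is tangent to $\balance$. For $\bfW\in\balance$, the space $(\ker L)^\perp=\operatorname{range}L^*$ therefore lies in $T_\bfW\balance$. It is then the orthogonal complement of $\ker L\cap T_\bfW\balance$ in $T_\bfW\balance$, that is, the horizontal space.

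In the coordinates~\eqref{eq:polar} we have $A_{p+1}=Q_NR^{N-p}Q_p^T$, $B_{p-1}=Q_{p-1}R^{p-1}$ and $X=Q_NR^N$. Hence
\[
LL^*P=\sum_{p=1}^NQ_NR^{2(N-p)}Q_N^T\,P\,R^{2(p-1)}=\aaa_{N,X}P.
\]
The layers are invertible, so $L^*$ is injective and $\aaa_{N,X}$ is positive definite. Thus each $Z\in\Md$ is the image of exactly one horizontal vector, namely $L^*P$ with $P=\aaa_{N,X}^{-1}Z$, and
\[
\|L^*P\|^2=\langle LL^*P,P\rangle=\langle Z,\aaa_{N,X}^{-1}Z\rangle=g^N(Z,Z). \qedhere
\]
\end{proof}

\section{The entropy for scalar imbalance}
\label{sec:scalar}

The proof of Lemma~\ref{le:half} allows the singular values to change from layer to layer, as long as the differences of their squares do not. This is what happens when each $G_p$ is scalar.

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
As in Corollary~\ref{cor:orbit}, we may take $X=\Sigma$. Let $\bfW\in\orbit_{\Sigma,\bfG}$, and note that its layers are invertible. Put $H=W_1^TW_1$ and $Q_0=I$. Suppose that $Q_{p-1}\in O_d$ and
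\[
W_p^TW_p=Q_{p-1}(H-s_pI)Q_{p-1}^T,
\]
as is true for $p=1$. Then $H-s_pI$ has a positive definite square root $R_p$, the matrix $Q_p=W_pQ_{p-1}R_p^{-1}$ is orthogonal, and $W_p=Q_pR_pQ_{p-1}^T$. By~\eqref{eq:imbalance}, the supposition passes to $p+1$.

The $R_p$ commute, so multiplying the layers gives $\Sigma=Q_Nf(H)^{1/2}$. Hence $Q_N=I$ and $f(H)=\Sigma^2$. The spectrum of $H$ lies in $(\max_ps_p,\infty)$, where $f$ is invertible, so $H=\diag(t_1,\ldots,t_d)$. Therefore
\[
R_p=\diag(\lambda_{p,1},\ldots,\lambda_{p,d}),\qquad \lambda_{p,k}=\sqrt{t_k-s_p}.
\]
Conversely, with these $R_p$, every point $\bfQ\cdot(R_N,\ldots,R_1)$ lies in $\orbit_{\Sigma,\bfG}$, and the recursion for $Q_p$ recovers $\bfQ$ smoothly. The orbit map is thus a diffeomorphism from $O_d^{N-1}$ onto $\orbit_{\Sigma,\bfG}$.

Now follow Section~\ref{sec:entropy} with
\[
(D_{kl}x)_p=\lambda_{p,l}x_p-\lambda_{p,k}x_{p-1},\qquad
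n^{kl}_p=\prod_{q>p}\lambda_{q,k}\prod_{q<p}\lambda_{q,l}.
\]
The proof of Lemma~\ref{le:half} applies because $\lambda_{p,l}^2-\lambda_{p,k}^2=t_l-t_k$ for every $p$. The proof of Lemma~\ref{le:shadow} applies because $\lambda_{p,l}n^{kl}_p=\lambda_{p+1,k}n^{kl}_{p+1}$ and $\det(\pi D_{kl})=\prod_{q<N}\lambda_{q,l}=n^{kl}_N$. Hence $\vol(\orbit_{\Sigma,\bfG})=c_d^{N-1}\prod_{k<l}\|n^{kl}\|$, where
\[
\|n^{kl}\|^2=\sum_{p=1}^N\,\prod_{q>p}(t_k-s_q)\prod_{q<p}(t_l-s_q).
\]
If $t_k=t_l$, this is $f'(t_k)$. Otherwise multiply the $p$-th term by $t_k-t_l=(t_k-s_p)-(t_l-s_p)$. The sum then telescopes to $f(t_k)-f(t_l)=\sigma_k^2-\sigma_l^2$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with earlier proofs}
The Jacobi matrix attached to the pair $(k,l)$ in~\cite{MY,CNK} is $D_{kl}^TD_{kl}$. Passing to this product hides the hyperplane and its normal. Working with $D_{kl}$ removes the table of inner products and the tridiagonal determinant, so neither eigenvalues nor a recurrence in the depth are needed. For Theorem~\ref{thm:submersion}, the adjoint $L^*$ replaces the orthonormal basis of $T_\bfW\balance$ constructed in~\cite[\S6]{MY}, a construction that assumes distinct singular values. Our proofs do not produce that basis, which remains useful for writing down Brownian motion on $\orbit_X$.

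The proofs also explain why the same quotients occur in the entropy and in the metric. The eigenvalue of $\aaa_{N,\Sigma}=LL^*$ on $e_ke_l^T$ is $\|L^*(e_ke_l^T)\|^2=\|\nabla X_{kl}\|^2$, the square of a factor in~\eqref{eq:idea}. The resulting relation between $\vol(\orbit_X)$ and $\det\aaa_{N,X}$ was found in~\cite[Proposition 1.3]{CNK} by evaluating the two quantities separately.

\subsection{General imbalance}
The gauge action replaces $G_p$ by $Q_pG_pQ_p^T$. A nonempty set $\orbit_{X,\bfG}$ can therefore be an $O_d^{N-1}$ orbit only if every $G_p$ is a multiple of the identity. For invertible $X$, Theorem~\ref{thm:scalar} thus covers every case in which $\orbit_{X,\bfG}$ is such an orbit. For other $\bfG$ the reduction to a single Jacobian is not available, and we do not evaluate $S(X;\bfG)$.

\end{document}
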